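# Approximate Equilibria without Consensus in Multi-Population Aggregative Games: Online Assignment of Agents with Application to Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the coordinators of a multi-population aggregative game with coupling constraints can approximate its equilibrium without exchanging messages, provided that a dispatcher forms the populations. Agents with continuous convex costs and compact convex strategy sets in $\mathbb R^n$ arrive one at a time. A deterministic rule irrevocably gives each newcomer to one of $L$ coordinators, or shares it equally among them. The rule knows neither the future agents, nor the price function, nor the constraint. At all times, each population can reproduce a translate of $(1-\epsilon)/L$ times the flexibility of the whole fleet. Only $O(Ln\epsilon^{-2}\log 2\Lambda)$ agents are shared, where $\Lambda$ is an aspect ratio of the fleet. Each coordinator receives one offset vector and then solves its own game in isolation. For every continuous monotone price and every compact convex constraint with relative Slater margin $\rho\ge\epsilon$, the outcome is exactly feasible, and its total excess cost at the equilibrium price is at most $\epsilon/\rho$ times the cost range. Within this architecture, the number of shared agents is optimal up to a constant factor for small $\epsilon$ and $n\ge L/\epsilon^2$, already for electric vehicles under line limits. The rule evaluates volumes and is not claimed to run in time polynomial in $n$.

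## I. Introduction

A large fleet of Electric Vehicles (EVs) is seldom managed by one operator. Several platforms each serve some of the users, while all users affect the same price and load the same lines. Aggregative games with coupling constraints describe this interaction. When one coordinator observes the total demand, it can steer the agents to an equilibrium by broadcasting prices [1], [2].

Without such a coordinator, the missing information is recovered by communication. In [3], [4], players estimate it by repeated exchanges with their neighbors. The recent method [5] avoids consensus on the multipliers, but is still an iteration among interacting players. Multi-population games, in which Population Coordinators (PCs) run a consensus protocol, are studied in [6]. Ghavami, Bakhshayesh, Haeri, Como, and Kebriaei [7] add coupling constraints to that model. In these schemes, each new tariff or line limit calls for new exchanges.

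The PCs in [7] need consensus because one population may look nothing like the whole fleet. This raises a question that belongs to the multi-population model: *can users be directed to platforms, as they register, so that consensus is never needed?* Each population would have to resemble the fleet under all future prices and constraints simultaneously.

For independent, identically distributed agents, the law of large numbers for random sets [8] gives such a resemblance asymptotically. Random splitting is also used for allocation problems with many small clients [9]. Clustering of similar players [10] and inner approximation of aggregate flexibility [11] shrink the model, with an accuracy that depends on the heterogeneity. We seek a guarantee for every fleet and every order of arrival.

The closest mathematical results concern balancing and sparsification. Balanced partitions are known for vectors [12] and for small rank-one positive semidefinite matrices [13]. Sums of such matrices can be sparsified offline [14] and online [15]. Minkowski sums can be sparsified offline to nearly linear size for centrally symmetric sets [16], and to linear size for segments, by a recent theorem of Reis and Rothvoss [17]. We borrow from [17] the idea of measuring slack by the volume of a Minkowski difference. Barrier potentials go back to [14], and charging exceptional steps to the growth of a determinant appears in [15]. To our knowledge, neither the online partition theorem below nor its consequence for games was known. The contributions are the following.

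- A deterministic online rule keeps each population a $(1-\epsilon)$-accurate scale model of an arbitrary convex fleet. It shares $O(Ln\epsilon^{-2}\log2\Lambda)$ agents, which grows logarithmically with the fleet size along any bounded sequence of agents (Theorem 1).
- Isolated PCs then produce an exactly feasible approximate equilibrium for all continuous monotone prices and all compact convex constraints with margin at least $\epsilon$. The error is summed over the agents (Theorem 2).
- For a known fleet, a random assignment that evaluates no volumes works at the cost of a polylogarithmic factor (Theorem 3).
- For small $\epsilon$ and $n\ge L/\epsilon^2$, a matching lower bound holds for this architecture in EV charging (Theorem 4).

*Notation.* $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. Sums of sets are Minkowski sums, and $P\ominus Q:=\{z:z+Q\subseteq P\}$. The support function of $P$ is $h_P(v):=\max_{z\in P}v^Tz$. Support functions are additive, so nonempty compact convex sets obey the cancellation law: $P+R\subseteq Q+R$ implies $P\subseteq Q$. Throughout, $L\ge2$, $0<\epsilon<1$, and $d:=n+1$.

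## II. Multi-Population Aggregative Game with Assigned Populations

### A. Game Setup

Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $\mathcal X_i\subset\mathbb R^n$. The aggregate $\sigma:=\sum_ix_i$ belongs to $\mathcal X:=\sum_i\mathcal X_i$. A profile is *feasible* if $\sigma\in\mathcal C$, where $\mathcal C\subset\mathbb R^n$ is compact and convex. The cost of agent $i$ is
$$J_i(x_i,\sigma,\lambda):=f_i(x_i)+(p(\sigma)+\lambda)^Tx_i .$$
Here $f_i$ is continuous and convex, and $\lambda$ prices the constraint. The price $p:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $(p(s)-p(s'))^T(s-s')\ge0$. We call $(p,\mathcal C)$ a *scenario*. It is announced publicly after the populations have been formed.

**Definition 1.** A feasible profile $x^*$ with aggregate $\sigma^*$ is an *equilibrium* if, for every feasible profile $x$,
$$\mathcal E(x):=\sum_i\big[f_i(x_i)-f_i(x_i^*)+p(\sigma^*)^T(x_i-x_i^*)\big]\ge0. \tag{1}$$

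An equilibrium exists whenever a feasible profile does, by Kakutani's theorem. A *multiplier* is a vector $\lambda^*$ in the normal cone of $\mathcal C$ at $\sigma^*$ such that each $x_i^*$ minimizes $J_i(\cdot,\sigma^*,\lambda^*)$ on $\mathcal X_i$. A feasible profile that has a multiplier satisfies (1).

**Remark 1.** This is the price-taking equilibrium, whose relation to Nash equilibria of large games is treated in [1], [2]. It includes the points sought in [7]. In the notation of that paper, a fixed point satisfies $\sigma=\mathrm{proj}_{\mathcal C}(K(\lambda-\sigma))$. The broadcast signal $C\sigma+K\lambda$ is therefore $(C+K+I)\sigma$ plus a normal vector of $\mathcal C$, and this price is monotone because $C+K\succ0$. Averaging weights are absorbed by rescaling strategies and costs.

We use a quantitative form of Slater's condition.

**Definition 2.** The set $\mathcal C$ has *margin* $\rho\in(0,1]$ if $(1-\rho)\sigma^0+\rho\mathcal X\subseteq\mathcal C$ for some $\sigma^0\in\mathcal X$.

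### B. Consensus-Free Decentralized Equilibrium Seeking

Fix numbers $\bar f_i\ge\max_{\mathcal X_i}f_i$. The *flexibility set* of agent $i$ records its loads together with their costs:
$$F_i:=\{(x,t):x\in\mathcal X_i,\ f_i(x)\le t\le\bar f_i\}\subset\mathbb R^d .$$
It is compact and convex. An assignment is described by weights $w_{l,i}$, $l=1,\dots,L$.

- If agent $i$ is *given* to PC $l$, then $w_{l,i}=L$ and its other weights are zero.
- If agent $i$ is *shared*, then $w_{l,i}=1$ for every $l$.

Thus PC $l$ controls the fraction $w_{l,i}/L$ of agent $i$. It needs no data on agents of weight zero. After $k$ arrivals, define
$$F^k:=\sum_{i\le k}F_i,\qquad A_l^k:=\sum_{i\le k}w_{l,i}F_i,\qquad P_l^k:=A_l^k\ominus(1-\epsilon)F^k . \tag{2}$$
Empty sums equal $\{0\}$. We drop the superscript when $k=N$.

**Definition 3.** The assignment is *$\epsilon$-balanced* at time $k$ if every $P_l^k$ is nonempty, that is, if every $A_l^k$ contains a translate of $(1-\epsilon)F^k$.

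**Lemma 1.** If the assignment is $\epsilon$-balanced at time $k$, then $\frac1L\sum_lP_l^k\subseteq\epsilon F^k$.

*Proof.* Each $P_l^k$ is compact and convex, being an intersection of translates of $A_l^k$. Average the inclusions $P_l^k+(1-\epsilon)F^k\subseteq A_l^k$ over $l$. The right side becomes $F^k=\epsilon F^k+(1-\epsilon)F^k$. Now cancel $(1-\epsilon)F^k$. ∎

For a balanced assignment, pick $u_l\in P_l$. By Lemma 1, their average is $\epsilon c$ for some $c\in F$. The vectors $\hat o_l:=\epsilon c-u_l$ satisfy
$$\sum_l\hat o_l=0,\qquad (1-\epsilon)F+\epsilon c\subseteq A_l+\hat o_l . \tag{3}$$
The *offset* $o_l\in\mathbb R^n$ consists of the first $n$ coordinates of $\hat o_l$. It does not depend on the scenario.

In the *local game* of PC $l$, each agent with $w_{l,i}>0$ chooses $x_{l,i}\in\mathcal X_i$, subject to
$$\sigma_l:=o_l+\sum_iw_{l,i}x_{l,i}\in\mathcal C . \tag{4}$$
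As in Definition 1, a local equilibrium is a profile that satisfies (4) and minimizes $\sum_iw_{l,i}[f_i(y_i)+p(\sigma_l)^Ty_i]$ over the profiles $y$ satisfying (4), with $p(\sigma_l)$ held fixed. This is a single-population problem of the kind treated in [1], [2].

It remains to specify the assignment. Let $E_k$ be the linear span of $F^k-F^k$. Let $|\cdot|_k$ be volume in dimension $\dim E_k$, where a point has volume one in dimension zero. Agent $k$ is a *pioneer* if $E_k\ne E_{k-1}$, so there are at most $d$ pioneers. The dispatcher monitors the product
$$\Pi_k:=\prod_{l=1}^L|P_l^k|_k,\qquad \Pi_0=1 .$$

---

**Algorithm 1** Online assignment and consensus-free equilibrium seeking

**Arrival of agent $k$:**
- If $k$ is not a pioneer and giving it to some PC yields $\Pi_k\ge\Pi_{k-1}$, give it to such a PC.
- Otherwise, share it.

**Close of registration, at any time $N$:**
- The dispatcher sends $o_l$ to PC $l$ and takes no further part.

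**For each announced scenario $(p,\mathcal C)$:**
- Each PC computes an equilibrium of its local game.
- Agent $i$ plays $x_i:=\frac1L\sum_lw_{l,i}x_{l,i}$.

---

An unshared agent follows its only PC, and a shared agent averages $L$ schedules. No message passes between PCs.

## III. Performance Analysis

We first show that Algorithm 1 stays balanced and rarely shares an agent. We then show that balance yields an approximate equilibrium. The first step uses two classical volume estimates, proved in Appendix I.

**Lemma 2.** Let $P,Q$ be nonempty compact convex subsets of $\mathbb R^e$, $e\ge1$, with volume $|P|>0$. There is a number $\tau=\tau(P,Q)\ge0$ such that, for all $t\ge0$,
$$|P+tQ|\ge(1+t\tau)|P|,\qquad |P\ominus tQ|\ge(1-t\tau)|P| .$$

For a pioneer $i$, project $F_i$ orthogonally onto $E_{i-1}^\perp$. The projection has dimension $j_i:=\dim E_i-\dim E_{i-1}$. Let $\nu_i$ be its $j_i$-dimensional volume, and $r_i$ the largest diameter of a $j_i$-dimensional ball inside it. The *aspect ratio* is
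$$\Lambda_k:=\operatorname{diam}(F^k)\big/\min\{r_i:i\le k\text{ is a pioneer}\},$$
with $\Lambda_k:=1$ if there is no pioneer.

**Theorem 1.** For every sequence of nonempty compact convex sets $F_1,F_2,\ldots\subset\mathbb R^d$, the assignment of Algorithm 1 is $\epsilon$-balanced at every time $k$. Apart from the at most $d$ pioneers, the number $S_k$ of agents shared by time $k$ satisfies
$$S_k\le\frac L{\epsilon^2}\log_2\frac{|F^k|_k}{\prod_{\text{pioneers }i\le k}\nu_i}\le\frac{Ld}{\epsilon^2}\log_2\Lambda_k . \tag{5}$$

*Proof.* Translating an $F_i$ only translates the sets in (2). We may therefore assume $0\in F_i$ for all $i$, so that these sets lie in $E_k$. By (2) and convexity,
$$P_l^k\supseteq\begin{cases}P_l^{k-1}+(w_{l,k}-1+\epsilon)F_k,& w_{l,k}\ge1,\\[2pt] P_l^{k-1}\ominus(1-\epsilon)F_k,& w_{l,k}=0.\end{cases} \tag{6}$$
Assume inductively that $\Pi_{k-1}>0$.

If $k$ is a pioneer, it is shared. Over each point in the projection of $\epsilon F_k$ onto $E_{k-1}^\perp$, the set $P_l^{k-1}+\epsilon F_k$ contains a translate of $P_l^{k-1}$. Fubini's theorem gives
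$$\Pi_k\ge(\epsilon^{j_k}\nu_k)^L\,\Pi_{k-1}. \tag{7}$$

Suppose that $k$ is not a pioneer. If $E_k=\{0\}$, the agent is given to a PC and $\Pi_k=1$. Otherwise, apply Lemma 2 in $E_k$ and put $\tau_l:=\tau(P_l^{k-1},F_k)$.

We claim that the agent is not shared when $\sum_l\tau_l\le\epsilon$. Consider giving it to a PC $l^*$ with the largest $\tau_l$, and put $\tau':=\sum_{l\ne l^*}\tau_l$. Then $\tau'\le(L-1)\tau_{l^*}$ and $\tau'\le\epsilon$. By (6) and Lemma 2,
$$\begin{aligned}\frac{\Pi_k}{\Pi_{k-1}}&\ge\big(1+(L-1+\epsilon)\tau_{l^*}\big)\prod_{l\ne l^*}\big(1-(1-\epsilon)\tau_l\big)\\&\ge(1+\tau')\big(1-(1-\epsilon)\tau'\big)\\&=1+\tau'\big(\epsilon-(1-\epsilon)\tau'\big)\ \ge\ 1 .\end{aligned}$$
This proves the claim. Hence a shared agent that is not a pioneer has $\sum_l\tau_l>\epsilon$, and for it (6) and Lemma 2 give
$$\frac{\Pi_k}{\Pi_{k-1}}\ge\prod_l(1+\epsilon\tau_l)>1+\epsilon^2\ge2^{\epsilon^2}. \tag{8}$$

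By the rule, an unshared agent never decreases the product. Thus $\Pi_k>0$ in all cases, and the assignment is balanced.

Put $e:=\dim E_k$, which is the sum of the $j_i$. Inequalities (7) and (8) bound $\Pi_k$ from below. The Brunn–Minkowski inequality [18, Sec. 7.1] and Lemma 1 bound it from above:
$$2^{\epsilon^2S_k}\Big(\epsilon^e\prod_i\nu_i\Big)^L\le\Pi_k\le\Big|\frac1L\sum_lP_l^k\Big|_k^L\le\big(\epsilon^e|F^k|_k\big)^L .$$
This is the first inequality in (5).

For the second, let $b_j$ be the volume of a $j$-dimensional ball of diameter one. The isodiametric inequality gives $|F^k|_k\le b_e\operatorname{diam}(F^k)^e$. Also $\nu_i\ge b_{j_i}r_i^{j_i}$. Finally, $b_e\le\prod_ib_{j_i}$, because a ball lies in the product of its projections. The volume ratio is therefore at most $\Lambda_k^e\le\Lambda_k^d$. ∎

**Remark 2.** The rule is deterministic, so Theorem 1 also holds when each arrival is chosen in response to earlier assignments. Along an infinite sequence of sets of bounded diameter, there are finitely many pioneers and hence $\Lambda_k=O(k)$. For fixed $L$, $n$, and $\epsilon$, only $O(\log k)$ of the first $k$ agents are then shared.

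The logarithm disappears if the total flexibility is known beforehand and balance is required only at the end.

**Corollary 1.** If the dispatcher knows $F=F^N$ in advance, it can be $\epsilon$-balanced at time $N$ with at most $4Ld/\epsilon^2$ shared agents.

*Proof.* The case where $F$ is a point is trivial. Otherwise, run the rule with $\epsilon/2$ on the sequence $F,F_1,\dots,F_N$. The fictitious first agent is shared and is the only pioneer. The total is $2F$, so the volume ratio in (5) is at most $2^d$. Each $F+A_l$ contains a translate of $(2-\epsilon)F$, and cancelling $F$ completes the proof. ∎

We now turn to the game. Define the *cost range* of a scenario by
$$\Delta:=\sum_i\big(\bar f_i-\min_{\mathcal X_i}f_i\big)+\max\big\{p(s)^T(s'-s''):s\in\mathcal C,\ s',s''\in\mathcal C\cap\mathcal X\big\}.$$

**Theorem 2.** Fix an $\epsilon$-balanced assignment and its offsets. In every scenario where $\mathcal C$ has margin $\rho\ge\epsilon$, each local game has an equilibrium. For any choice of local equilibria, the profile $x$ played in Algorithm 1 is feasible. Moreover, for every equilibrium $x^*$ of the whole game,
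$$\mathcal E(x)+\frac1L\sum_l\big(p(\sigma_l)-p(\sigma^*)\big)^T(\sigma_l-\sigma^*)\le\frac\epsilon\rho\,\Delta , \tag{9}$$
and both terms on the left are nonnegative.

*Proof.* Call the first $n$ coordinates of a point of $\mathbb R^d$ its load. The margin makes the whole game feasible, so an equilibrium $x^*$ exists. Let $z^*:=(\sigma^*,\sum_if_i(x_i^*))\in F$, and let $z^0\in F$ have the load $\sigma^0$ of Definition 2. With $c$ from (3) and $\theta:=\epsilon/\rho\in[\epsilon,1]$, put
$$z'':=(1-\rho)z^0+\rho c,\qquad z':=(1-\theta)z^*+\theta z'' .$$
Both points have loads in $\mathcal C\cap\mathcal X$. Moreover,
$$z'=(1-\theta)z^*+(\theta-\epsilon)z^0+\epsilon c\in(1-\epsilon)F+\epsilon c .$$
By (3), for each $l$ we can write $z'=\hat o_l+\sum_iw_{l,i}(y_i,t_i)$ with $y_i\in\mathcal X_i$ and $t_i\ge f_i(y_i)$. The profile $y$ satisfies (4). Hence the local game is feasible and has an equilibrium.

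The offsets sum to zero, so $\sum_ix_i=\frac1L\sum_l\sigma_l\in\mathcal C$. Each $x_i$ lies in $\mathcal X_i$ by convexity. Thus $x$ is feasible.

Put $g(s):=(p(s),1)$ and $z_l:=\hat o_l+\sum_iw_{l,i}(x_{l,i},f_i(x_{l,i}))$. Testing the local equilibrium against $y$ gives $g(\sigma_l)^T(z_l-z')\le0$. Therefore
$$g(\sigma_l)^T(z_l-z^*)\le\theta\,g(\sigma_l)^T(z''-z^*)\le\theta\Delta .$$
The left side equals
$$g(\sigma^*)^T(z_l-z^*)+\big(p(\sigma_l)-p(\sigma^*)\big)^T(\sigma_l-\sigma^*).$$
The average of the $z_l$ has load $\sum_ix_i$, and its last coordinate is at least $\sum_if_i(x_i)$ by convexity. Averaging over $l$ proves (9). Nonnegativity follows from (1) and the monotonicity of $p$. ∎

**Remark 3.** Inequality (9) controls the usual measures of error.

- If $\lambda^*$ is a multiplier, the total regret $\sum_i[J_i(x_i,\sigma^*,\lambda^*)-\min_{\mathcal X_i}J_i(\cdot,\sigma^*,\lambda^*)]$ equals $\mathcal E(x)+\lambda^{*T}(\sigma-\sigma^*)$. It is therefore at most $\epsilon\Delta/\rho$.
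- If the $f_i$ are $\mu$-strongly convex, then $\frac\mu2\sum_i\|x_i-x_i^*\|^2\le\epsilon\Delta/\rho$, because $x^*$ minimizes $\mathcal E$ over the feasible profiles.
- If $p$ is $\mu$-strongly monotone, then $\frac\mu L\sum_l\|\sigma_l-\sigma^*\|^2\le\epsilon\Delta/\rho$. The estimates of the PCs nearly agree although they were never exchanged.

The volumes in Algorithm 1 may be costly to evaluate for large $n$. For a known fleet there is a simpler rule. Choose linear coordinates on $E_N$ in which the uniform distribution on $F$ has covariance between $\frac12I$ and $2I$. Let $G$ be a standard Gaussian vector in these coordinates. Put $\omega_i:=\mathbb E\,h_{F_i}(G)$, after translating $F_i$ into $E_N$.

**Theorem 3.** There is an absolute constant $c_0$ with the following property. Let $N\ge2$, and let $M\ge c_0Ld\epsilon^{-2}\log^7N$ be an integer. Share the $\min\{M,N\}$ agents with the largest $\omega_i$, and give every other agent to an independent, uniformly random PC. Then the assignment is $\epsilon$-balanced at time $N$ with probability at least $1-1/N$.

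The proof, which also gives explicit offsets, is in Appendix II.

## IV. Charging Coordination of EVs

Consider $n$ time slots. EV $i$ has strategy set
$$\mathcal X_i=\{x:0\le x\le\bar x_i,\ \mathbf 1^Tx=\beta_i\},$$
where the vector $\bar x_i$ encodes power limits and availability. Its degradation cost is $f_i(x)=q_i\|x\|^2+\gamma_i^Tx$ with $q_i\ge0$. The price in each slot is a continuous increasing function of its load. The line limits are $\mathcal C=\{s:0\le s\le\bar s\}$.

These limits have margin $\rho$ whenever $(1-\rho)\sigma^0+\rho\sum_i\bar x_i\le\bar s$ for some $\sigma^0\in\mathcal X$. By (4), PC $l$ keeps its physical load below $(\bar s-o_l)/L$, so the offsets divide the line capacity among the platforms. For $\rho\ge\epsilon$, Theorem 2 shows that no line limit is exceeded and that $\sum_iq_i\|x_i-x_i^*\|^2\le\epsilon\Delta/\rho$.

We now show that the amount of sharing in Theorem 1 is necessary for this architecture. The bound holds even if the dispatcher knows the future, may split EVs unequally, and only has to keep the local games feasible. Bipartite blocks like those below are also used in lower bounds for cut sparsifiers [19].

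**Theorem 4.** Let $n\ge2$, $T\ge1$, $\epsilon\le1/224$, and
$$m:=\big\lfloor\min\{n/2,\ L/(224\epsilon)^2\}\big\rfloor .$$
There is a sequence of EVs, arriving in $T$ waves and with $\Lambda_N\le4^Tn^2$, that has the following property. Let $w_{l,i}\ge0$ be any weights with $\sum_lw_{l,i}=L$. Suppose that after each wave there are offsets summing to zero for which all local games are feasible under every line limit with margin $\epsilon$. Then at least $Tnm/8$ EVs have more than one positive weight.

*Proof.* Form $\lfloor n/(2m)\rfloor\ge n/(4m)$ disjoint blocks, each with $m$ early slots and $m$ late slots. For an early slot $a$ and a late slot $b$ of the same block, an EV of type $(a,b)$ may divide its demand freely between $a$ and $b$. It has $f_i=\bar f_i=0$. Each wave contains one EV of each type. Demands equal $1$ in the first wave and $3\cdot4^{j-2}$ in wave $j\ge2$.

List each block in lexicographic order of $(a,b)$. Every pioneer then uses a previously unused slot, so $r_i\ge1$. Each slot carries a load of at most $4^{T-1}m$, which gives $\Lambda_N\le4^Tn^2$.

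Fix a block and the end of a wave. Rescale so that each type has total demand one. The newest EV of each type holds at least $3/4$ of that demand. Define $B_l(a,b)$ by
$$1+B_l(a,b):=\sum_{i\text{ of type }(a,b)}w_{l,i}\beta_i ,$$
where the sum runs over the EVs that have arrived. Then $\sum_lB_l=0$.

Let $U$ and $V$ be sets of early and late slots of the block. Let $\sigma^0$ be a load in which every EV avoids $U\cup V$ if it can. Its total on $U\cup V$ is $|U||V|$. The limit $\bar s:=(1-\epsilon)\sigma^0+\epsilon m\mathbf 1$ has margin $\epsilon$, and its total on $U\cup V$ is at most $|U||V|+2\epsilon m^2$. Types in $U\times V$ cannot avoid these slots. Feasibility of (4) therefore gives
$$\sum_{a\in U}y_{l,a}(V)+\sum_{b\in V}o_l(b)\le2\epsilon m^2,\qquad y_{l,a}(V):=o_l(a)+\sum_{b\in V}B_l(a,b).$$

For each $l$, take $U=\{a:y_{l,a}(V)>0\}$, and sum over $l$. Since $\sum_lo_l=0$ and $\sum_ly_{l,a}(V)=0$, we get $\sum_{l,a}|y_{l,a}(V)|\le4\epsilon Lm^2$. Apply this to $V$ and to its complement among the late slots. The triangle inequality gives
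$$\sum_{l,a}\Big|\sum_bB_l(a,b)\,\xi_b\Big|\le8\epsilon Lm^2\qquad\text{for all }\xi\in\{\pm1\}^m . \tag{10}$$

Write $R_{l,a}:=|\sum_bB_l(a,b)|$ and $H_{l,a}:=\|B_l(a,\cdot)\|$. First take $\xi=\mathbf 1$ in (10). Then average (10) over $\xi$, using Khintchine's inequality $\mathbb E|v^T\xi|\ge\|v\|/\sqrt2$. We obtain
$$\sum_{l,a}R_{l,a}\le8\epsilon Lm^2,\qquad\sum_{l,a}H_{l,a}\le12\epsilon Lm^2 . \tag{11}$$

Let $N_{l,a}$ count the newest EVs with early slot $a$ that belong wholly to PC $l$. Each of them makes $B_l(a,b)\ge\frac34L-1\ge L/4$. With $\vartheta:=4m/(3L)$, it follows that
$$\sqrt{N_{l,a}}\le\frac4LH_{l,a},\qquad N_{l,a}\le\vartheta+\frac4{3L}R_{l,a}.$$
The second inequality implies $N_{l,a}\le\sqrt{\vartheta N_{l,a}}+\frac4{3L}R_{l,a}$, as one checks separately for $N_{l,a}\le\vartheta$ and $N_{l,a}>\vartheta$. By (11),
$$\sum_{l,a}N_{l,a}\le\big(56\epsilon\sqrt{m/L}+11\epsilon\big)m^2\le m^2/2 .$$
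Thus at least $m^2/2$ EVs are split in every block of every wave. Summing over blocks and waves proves the claim. ∎

For $\epsilon\le1/224$ and $n\ge L/\epsilon^2$, this lower bound is of order $TLn/\epsilon^2$. With $T=1$ it matches Corollary 1. With $T\ge\log_2n$ we have $\log_2\Lambda_N\le4T$, so it matches Theorem 1, including the logarithm.

## Appendix I: Volume under Minkowski Addition and Subtraction

*Proof of Lemma 2.* We use standard properties of mixed volumes [18, Sec. 5.1]. For $t\ge0$, the volume $|P+tQ|$ is a polynomial in $t$ with nonnegative coefficients. Its linear coefficient $D(P,Q)$ is translation invariant and increasing in $P$ under inclusion. If $P$ is a full-dimensional polytope with unit facet normals $v_j$ and facet areas $\alpha_j$, then $D(P,Q)=\sum_j\alpha_jh_Q(v_j)$.

Put $\tau:=D(P,Q)/|P|$. The first inequality is immediate.

For the second, translate $Q$ so that $0\in Q$. Suppose first that $P=\{z:v_j^Tz\le\eta_j\ \forall j\}$ is a polytope. Then
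$$P_t:=P\ominus tQ=\{z:v_j^Tz\le\eta_j-th_Q(v_j)\ \forall j\}\subseteq P .$$
The function $t\mapsto|P_t|$ is Lipschitz and nonincreasing. Where it is positive, its derivative is minus the sum of the facet areas times their speeds [18, Sec. 7.5]. This equals $-D(P_t,Q)\ge-D(P,Q)$. Integration gives $|P_t|\ge|P|-tD(P,Q)$.

For general $P$, take a full-dimensional polytope $P'\subseteq P$. Then
$$|P\ominus tQ|\ge|P'\ominus tQ|\ge|P'|-tD(P,Q),$$
and we let $|P'|\to|P|$. ∎

## Appendix II: Random Assignment

The argument adapts the covering method used for sums of norms in [16]. Symmetry is replaced by the following estimate of Bizeul and Klartag [20, Cor. 1.7 and (15)], which incorporates a bound of E. Milman. Below, $C$ denotes varying absolute constants.

*If the uniform distribution on a convex body $F\subset\mathbb R^e$ has mean zero and identity covariance, and $F^\circ:=\{v:h_F(v)\le1\}$, then*
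$$\mathbb E\,h_{F^\circ}(G)\cdot\mathbb E\,h_F(G)\le Ce\log^3(e+1). \tag{12}$$

*Proof of Theorem 3.* We may assume that $M<N$, so that $L,d\le N$, and that some unshared $F_i$ is not a point. Let $\bar c$ be the centroid of $F$. Pick $c_i\in F_i$ with $\sum_ic_i\in\frac12(\bar c+F)$, and replace each $F_i$ by $F_i-c_i$. Then $h_i:=h_{F_i}\ge0$.

The new $F$ contains one half of the centered body, and its covariance is within a factor two of the identity. Hence (12) holds with a larger constant. With $\alpha:=\mathbb E\,h_{F^\circ}(G)$ and $\omega:=\sum_i\omega_i$, it gives $\alpha\omega\le Cd\log^3N$.

Define the seminorm $\|v\|_*:=\max\{|v^Tz|:z\in F_i,\ i\text{ unshared}\}$. An unshared agent has $\omega_i\le\omega/M$. For $z\in F_i$ we have $\omega_i\ge\mathbb E(G^Tz)_+=\|z\|/\sqrt{2\pi}$, so $h_i$ is $\sqrt{2\pi}\,\omega_i$-Lipschitz. Gaussian concentration gives
$$\beta:=\mathbb E\|G\|_*\le C\omega\sqrt{\log N}/M .$$

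By Sudakov's inequality, $F^\circ$ is covered by at most $\exp(C\alpha^2/s^2)$ Euclidean balls of radius $s$. By its dual form, each such ball is covered by at most $\exp(Cs^2\beta^2/t^2)$ balls of $\|\cdot\|_*$-radius $t/2$ [21, Sec. 3.3]. Take $s^2=t\alpha/\beta$. Then $F^\circ$ contains a $t$-net for $\|\cdot\|_*$ of size at most $\exp(\kappa/t)$, where
$$\kappa\le Cd\log^{7/2}N/M .$$

Put
$$J:=\lceil\log_2N\rceil+1,\qquad\eta:=\frac{\epsilon}{2J},\qquad t_j:=\frac{2^{-j}\eta^2}{50L\log N}.$$
For large $c_0$ we have $\kappa\le t_0/4$. Then $F^\circ$ has a $(t_0/2)$-net of one point, so $\mathcal N_0:=\{0\}$ is a $t_0$-net. For $1\le j\le J$, choose a $t_j$-net $\mathcal N_j\subseteq F^\circ$ of size at most $\exp(2^j/4)$. Link each of its points to a point of $\mathcal N_{j-1}$ within distance $t_{j-1}$.

Fix $l$, and let $Z(v):=h_{A_l}(v)-h_F(v)=\sum_i(w_{l,i}-1)h_i(v)$. Suppose that $v,v'\in F^\circ$ and $\|v-v'\|_*\le t$. Then $Z(v)-Z(v')$ is a sum of independent centered terms bounded by $Lt$. Its variance is at most $Lt\sum_i(h_i(v)+h_i(v'))\le2Lt$. Bernstein's inequality gives
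$$\mathbb P\big(|Z(v)-Z(v')|>\eta\big)\le2\exp\big(-\eta^2/(5Lt)\big).$$
For a link at level $j$, this bound equals $2N^{-5\cdot2^j}$. Summing over all links and all $l$ gives a failure probability of at most $2N\sum_{j\ge1}N^{-4\cdot2^j}\le1/N$.

Outside this event, following the links from $\mathcal N_J$ to $0$ gives
$$|Z(v)|\le J\eta+LNt_J\le\epsilon\qquad\text{for all }v\in F^\circ .$$
By homogeneity, $h_{A_l}\ge(1-\epsilon)h_F$ for every $l$, so the assignment is balanced. In the original coordinates, (3) holds with $c=\sum_ic_i$ and $\hat o_l=\sum_i(1-w_{l,i})c_i$. ∎
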